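# The Price of Hybrid Clipping: Tight Bounds for Every Number of Subspaces in Rényi-Private Sums over a Public Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid clipping, proposed by Xiao, Wan and Devadas (CCS 2023), splits $\mathbb R^d$ into $m$ orthogonal subspaces, clips each record separately in each of them, and adds Gaussian noise. The best Gaussian noise for a given split is known. We ask how much could be gained by abandoning this design in favor of an arbitrary private mechanism.

We answer this up to universal constants for a single release of a vector sum under $(\alpha,\epsilon)$-Rényi differential privacy with $\alpha\ge2$ and $(\alpha-1)\epsilon\le1$. The dataset is drawn from a public pool of vectors, and every mechanism may be tuned to the pool. The largest ratio, over pools, between the mean squared error of the best $m$-subspace hybrid clipping and the minimax error is
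$$\Theta\Big(d^{1/\mu}\big(1+\mu^2/\ln d\big)\Big),\qquad \mu=\min\{m,\ln d\}.$$
Thus, on every pool, $\lceil\ln d\rceil$ well-chosen subspaces come within $O(\log d)$ of every mechanism, including biased, nonlinear and non-Gaussian ones. The matching lower bound holds even when hybrid clipping is combined with twice sampling, its accompanying $l_\infty$ clipping, or other unbiased randomization. We also show that choosing the subspaces by principal component analysis can lose a factor $\Omega(d)$. When $\epsilon\le\alpha/(2d)$, so can rescaling records into the best ellipsoid.

## 1 Introduction

A private vector sum is usually computed by clipping each record into a set $\mathsf S$ and adding noise that hides any element of $\mathsf S$. A smaller set needs less noise but distorts the records more. In high dimension, the shape of $\mathsf S$ matters as much as its size.

Xiao, Wan and Devadas [1] take $\mathsf S$ to be a product of Euclidean balls, of radii $c_j$, in orthogonal subspaces of dimensions $d_j$. They prove that the optimal Gaussian noise for this *hybrid clipping* has variance proportional to $(\sum_jc_j\sqrt{d_j})^2$, which can be independent of $d$. They also ask which clipping methods suit high-dimensional data, and whether other noise or sampling would do better. Two obstacles separate their theorem from an answer.

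**Clipping Bias:** Their theorem treats $\mathsf S$ as given. The total error also includes the clipping errors of the individual records, and these may cancel or accumulate depending on their directions. The subspaces must control this effect together with the noise.

**Unrestricted Competitors:** A competing mechanism need not clip, add noise, or be unbiased. Lower bounds for Gaussian or unbiased mechanisms do not apply to it.

This leads to three questions.

a). **How far can any private mechanism improve on well-tuned hybrid clipping?**

b). **How many subspaces are needed?** The experiments of [1] use up to five, and the authors suggest that finer splits will help further.

c). **Do the usual ways of fitting the geometry suffice?** The two common ones take principal subspaces of public data, or rescale records into an ellipsoid.

### Contributions and Paper Organization

We model prior knowledge by a public pool of vectors from which the dataset is drawn. We compare mechanisms by their worst-case mean squared error in one release. Throughout, $d\ge3$, $\alpha\ge2$ and $0<(\alpha-1)\epsilon\le1$. Define
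$$G(d,m)=d^{1/\mu}\Big(1+\frac{\mu^2}{\ln d}\Big),\qquad \mu=\min\{m,\ln d\}.\tag{1}$$

a). In Section 4 we construct, for every pool, a hybrid clipping with at most $m$ subspaces whose error is $O(G(d,m))$ times that of any private mechanism (Theorem 4.2). It uses exactly the noise of [1]. With $\lceil\ln d\rceil$ subspaces the factor is $O(\log d)$.

b). In Section 5 we construct pools on which every $m$-subspace hybrid clipping loses a factor $\Omega(G(d,m))$ (Theorem 5.2). This holds for all orientations of the subspaces, and with twice sampling. The two bounds match for all $m$ and $d$.

c). In Section 3 we show that both usual fitting methods can lose a factor $\Omega(d)$. For rescaling we assume $\epsilon\le\alpha/(2d)$.

Sections 6 and 7 discuss earlier work and limitations. Proofs not given in the text are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, and $\Pi_V$ for the orthogonal projection onto $V$. For $W,K\succeq0$, let $\|x\|_W=(x^TWx)^{1/2}$, and let $\mathcal E(K)=\{x:xx^T\preceq K\}$ be the ellipsoid of $K$.

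**Rényi DP (RDP):** Two datasets are adjacent if one is obtained from the other by adding a record. A mechanism is $(\alpha,\epsilon)$-RDP [2] if its output laws on every ordered adjacent pair satisfy $\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha\le\epsilon$. Put
$$\sigma^2=\alpha/(2\epsilon).$$
Clipping records into $\mathcal E(K)$ and adding $\mathcal N(0,\sigma^2K)$ to their sum is $(\alpha,\epsilon)$-RDP [2].

**Definition 2.1 (Pool and Risk).** A pool is a public list $A=(a_1,\dots,a_N)$ of vectors in $\mathbb R^d$, with repetitions allowed. Fix $q\in(0,1]$. For $p\in[0,q]^N$, draw independent bits $b_i\sim\mathrm{Bernoulli}(p_i)$, and let the dataset contain the records with $b_i=1$. The risk of a mechanism $\mathcal M$ is
$$\mathrm{Risk}(\mathcal M)=\sup_{p\in[0,q]^N}\mathbb E\,\Big\|\mathcal M(b)-\sum_ib_ia_i\Big\|^2 .$$
We write $\mathrm{OPT}(A)$ for the infimum of the risk over all $(\alpha,\epsilon)$-RDP mechanisms on $\{0,1\}^N$.

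For $q=1$, the risk is the worst error over all subsets of the pool. A large pool with small $q$ models private data whose distribution has a bounded density ratio to a public one. The parameter $q$ describes the data; any sampling done by the mechanism is part of $\mathcal M$.

**Definition 2.2 (Hybrid Mechanism [1]).** An orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_m$, with $d_j=\dim V_j\ge0$, and thresholds $c_j\ge0$ define the *product set*
$$\mathsf S=\{x:\|\Pi_{V_j}x\|\le c_j\text{ for all }j\},\qquad \mathrm{cost}(\mathsf S)=\sum_jc_j\sqrt{d_j}.$$
The hybrid mechanism applies the Euclidean projection $\mathcal{CP}$ onto $\mathsf S$ to each record, and sums the results. It then adds Gaussian noise of variance $\sigma^2\,\mathrm{cost}(\mathsf S)\,c_j/\sqrt{d_j}$ to each coordinate of $V_j$. We write $\mathrm{HYB}_m(A)$ for the infimum of its risk over the subspaces and thresholds.

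The total noise variance is $\sigma^2\mathrm{cost}(\mathsf S)^2$. The mechanism is $(\alpha,\epsilon)$-RDP on all datasets, whether or not they come from the pool [1, Section 4.2]. Our lower bounds apply to a wider class.

**Definition 2.3 (Generalized Hybrid Mechanism).** Given a product set $\mathsf S$ and an orthonormal basis of each $V_j$, let $\mathsf Q$ be the set of vectors whose coordinates in each $V_j$ all equal $\pm c_j/\sqrt{d_j}$. A generalized hybrid mechanism chooses a set $\mathsf S'$ with $\mathsf Q\subseteq\mathsf S'\subseteq\mathsf S$ and applies a fixed map $\phi:\mathbb R^d\to\mathsf S'$ to each record. It then runs any mechanism that, on datasets from $\mathsf S'$, is $(\alpha,\epsilon)$-RDP and unbiased for the sum.

This class contains the hybrid mechanism. It also contains the full algorithm of [1, Section 5.4], once its output is divided by the two sampling rates. Indeed, the $l_\infty$ thresholds of that algorithm are at least $c_j/\sqrt{d_j}$, and twice sampling is unbiased after this division.

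## 3 A Warm-Up: Three Examples

### 3.1 A Slowly Decaying Spectrum

Consider the points $\mathbf e_i/\sqrt i$ for $i\le d$. They lie in the ellipsoid of $K=\mathrm{diag}(1/i)$, whose trace is the harmonic number $H_d$.

Suppose a product set $\mathsf S$ contains them, and put $\pi_{ji}=\|\Pi_{V_j}\mathbf e_i\|^2$. Then $\pi_{ji}/i\le c_j^2$ and $\sum_i\pi_{ji}=d_j$. Splitting the sum at any $s>0$ gives
$$\sum_i\pi_{ji}/i\le sc_j^2+d_j/s .$$
Minimize over $s$ and sum over $j$ to obtain $H_d\le2\,\mathrm{cost}(\mathsf S)$. So every product set containing these points needs at least $H_d/4$ times the noise variance of the ellipsoid.

### 3.2 Principal Subspaces

The subspaces in [1] come from the principal components of public data. This choice can forfeit the whole benefit of the method.

**Proposition 3.1 (Principal Subspaces).** For every $q$, there is a pool with mean zero and $\mathrm{OPT}(A)\le2\sigma^2$ that has the following property. Every generalized hybrid mechanism whose subspaces are spanned by eigenvectors of $\sum_ia_ia_i^T$ has risk at least $\sigma^2d/16$.

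*Proof.* See Appendix B.

### 3.3 Rescaling into an Ellipsoid

Section 3.1 suggests replacing the product set by an ellipsoid. A *rescaling mechanism* fixes a center $z$, a matrix $K\succeq0$, and factors $t(x)\in[0,1]$ such that $t(x)(x-z)\in\mathcal E(K)$. It outputs
$$\sum_x\big(z+t(x)(x-z)\big)+\mathcal N(0,\sigma^2K),$$
where $x$ ranges over the dataset. One step of AdaCliP [3] or GeoClip [4] has this form. We let it use the dataset size at no privacy cost.

**Proposition 3.2 (Rescaling).** If $\sigma^2\ge d$, then for every $q$ there is a pool with $\mathrm{HYB}_2(A)\le25\sigma^2$ on which every rescaling mechanism has risk at least $\sigma^2(d-1)^2/(2d)$.

*Proof.* See Appendix B.

### 3.4 A Short Summary

An ellipsoid can need less noise than any product set. However, rescaling a whole record lets an excess in one direction cause bias in another. Hybrid clipping confines this effect to a single subspace. We therefore want subspaces that follow a good ellipsoid and that also separate out the directions in which the clipped records are aligned.

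## 4 Near-Optimality of Hybrid Clipping

### 4.1 From a Mechanism to a Decomposition

For a list of vectors $R=(r_1,\dots,r_N)$, define
$$\beta(R)=\max_{W\succeq0,\ \operatorname{Tr}W\le1}\ \sum_i\|r_i\|_W .$$
Taking $W=vv^T$ shows that $\sum_i|\langle v,r_i\rangle|\le\beta(R)$ for every unit vector $v$.

A *decomposition* of the pool is a pair $(K,R)$ with $K\succeq0$ and $\phi_i:=a_i-r_i\in\mathcal E(K)$ for all $i$. Its value is
$$\Lambda(K,R)=\sigma^2\operatorname{Tr}K+q^2\beta(R)^2+q\sum_i\|r_i\|^2 .$$
The three terms account for the noise, the bias, and the variance of the discarded parts. Minimizing $\Lambda$ is a convex program. The following tool lets us compare against arbitrary mechanisms.

**Lemma 4.1 (Decomposition).** For every $(\alpha,\epsilon)$-RDP mechanism $\mathcal M$, the pool has a decomposition with $\Lambda(K,R)\le108\,\mathrm{Risk}(\mathcal M)$.

*Proof.* See Appendix C.

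### 4.2 From a Decomposition to Subspaces

Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $K$, and set $\kappa_k=0$ for $k>d$. Algorithm 1 builds the subspaces one at a time. If a step asks for more eigenvectors than exist, it takes all of them.

**Algorithm 1 (Subspace Selection).** The input is a decomposition $(K,R)$ and an integer $m\ge1$.

1. Set $\lambda=16d^{1/m}$ and $w=\min\{m,\ln\lambda\}$. For a shift $z\in[0,w]$, put $\tau_j=\lambda^je^{-z}$ and $k_j=\lceil\tau_{j-1}\rceil$. Choose $z$ so that
$$\sum_{j=1}^m\tau_{j-1}\kappa_{k_j}\le\operatorname{Tr}K/w.\tag{2}$$
2. Set $U_m=\mathbb R^d$. For $j=m,\dots,1$:
   - Let $T_j$ consist of the vectors in $U_j$ orthogonal to the top $k_j-1$ eigenvectors of $K$.
   - Set $c_j=2\sqrt{\kappa_{k_j}}$ and $I_j=\{i:\|\Pi_{T_j}a_i\|>c_j\}$.
   - Form the operator $\Sigma_j=\sum_{i\in I_j}(\Pi_{T_j}\phi_i)(\Pi_{T_j}\phi_i)^T$ on $T_j$.
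   - Let $V_j$ consist of the vectors in $T_j$ orthogonal to the top $k_j-1$ eigenvectors of $\Sigma_j$.
   - Set $U_{j-1}=U_j\cap V_j^\perp$.
3. Output the subspaces $V_j$ and the thresholds $c_j$.

Each round passes two groups of directions on to later rounds. The first group would force a large threshold, and the second would accumulate bias.

**Theorem 4.2 (Upper Bound for Every Pool).** The hybrid mechanism produced by Algorithm 1 has risk at most
$$1026\,d^{1/m}\big(1+m^2/\ln d\big)\,\Lambda(K,R).$$
Consequently, there is a universal constant $C_0$ such that, for every pool, every $q$ and every $m$,
$$\mathrm{HYB}_m(A)\le C_0\,G(d,m)\,\mathrm{OPT}(A).$$

*Proof.* See Appendix D.

Bounding each subspace separately would give the weaker factor $m\,d^{1/m}$. Two steps remove the excess. The shift $z$ places the cuts where the spectrum of $K$ is light. A single test matrix $W$ then bounds the numbers of clipped records in all the subspaces at once.

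## 5 A Matching Lower Bound

### 5.1 Arbitrary Orientations

The subspaces of a product set need not be aligned with the data. For the pools that we use, this freedom saves only a constant factor.

**Lemma 5.1 (Alignment).** Let $\kappa_1\ge\dots\ge\kappa_d>0$, and set $\kappa_k=0$ for $k>d$. Suppose a product set $\mathsf S$ with $m$ subspaces and positive thresholds contains $\sqrt{\kappa_i}\,\mathbf e_i$ for all $i\le d$. Then there are $n\le m$ and integers $1=k_0<\dots<k_n=2d+1$ such that
$$\sum_{l=1}^n\sqrt{k_l\,\kappa_{k_{l-1}}}\le8\,\mathrm{cost}(\mathsf S).$$

*Proof.* See Appendix E.

### 5.2 A Staircase Spectrum

For small $m$, the spectrum $1/i$ of Section 3.1 has too large a trace to be the worst case. We keep it only in windows around the places where the cuts should fall, and lower it elsewhere. With $\mu$ as in (1), put
$$h=\frac{\ln d}{\mu}-1\ge0,\qquad F=\bigcup_{j=0}^m\,[jh,\ jh+\mu].$$
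Whether $\mu=m$ or $\mu=\ln d$, the largest point of $F$ is $mh+\mu=\ln d$. For $x\in[0,\ln d]$, let $y(x)$ be the least point of $F$ that is at least $x$. Define
$$\kappa_i=e^{-y(\ln i)},\qquad i=1,\dots,d.\tag{3}$$

**Theorem 5.2 (Lower Bound for Every $m$).** Let the pool consist of $\lceil\sigma d/q\rceil$ copies of each $\sqrt{\kappa_i}\,\mathbf e_i$, with $\kappa_i$ as in (3). Then
$$\mathrm{OPT}(A)\le5\sigma^2\min\{\mu^2,\ln d\}.$$
Every generalized hybrid mechanism with at most $m$ subspaces has risk at least $\sigma^2\mu^2d^{1/\mu}/(1024e)$.

*Proof.* See Appendix E.

### 5.3 The Tight Tradeoff

The ratio of the two bounds in Theorem 5.2 is $\Omega(G(d,m))$. Together with Theorem 4.2, this gives our main result.

**Corollary 5.3 (Price of Hybrid Clipping).** For all $d\ge3$, $m\ge1$, $q\in(0,1]$, $\alpha\ge2$ and $0<\epsilon\le1/(\alpha-1)$,
$$\sup_{A:\ \mathrm{OPT}(A)>0}\ \frac{\mathrm{HYB}_m(A)}{\mathrm{OPT}(A)}=\Theta\big(G(d,m)\big),$$
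with universal constants. The same holds for generalized hybrid mechanisms.

| Number of subspaces | Order of the worst-case ratio |
|---|---|
| $m=1$ (ordinary $l_2$ clipping) | $d$ |
| $m=5$ (as in the training runs of [1]) | $d^{1/5}$ |
| $m\le\sqrt{\ln d}$ | $d^{1/m}$ |
| $\sqrt{\ln d}\le m\le\ln d$ | $d^{1/m}m^2/\ln d$ |
| $m\ge\ln d$ | $\ln d$ |

With $t=(\ln d)/\mu$, we have $G=e^t+(e^t/t^2)\ln d$. Hence $\Theta(\log d)$ subspaces are necessary and sufficient for a ratio of $O(\log d)$.

The corollary also holds under $\rho$-zero-concentrated DP with $\rho\le1/2$. That guarantee implies $(2,2\rho)$-RDP, and the Gaussian mechanisms in our upper bounds satisfy it with $\sigma^2=1/(2\rho)$.

## 6 Related Works

**Sensitivity Geometry:** Apart from [1], the closest work is that of Nikolov, Talwar and Zhang [5]. They split $\mathbb R^d$ recursively into $O(\log d)$ orthogonal subspaces of halving dimension and add isotropic Gaussian noise in each. For large datasets and fixed $(\epsilon,\delta)$, this is within $O(\log^2d)$ of the optimal squared error. Algorithm 1 borrows their idea of geometrically shrinking subspaces. Their construction does not clip, so it has no clipping bias to control.

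Gaussian noise with unrestricted covariance is known to be nearly optimal for large datasets [6] and among unbiased mechanisms [7]. Neither result applies to all pools, because introducing bias can reduce the error substantially. To our knowledge, no tight bound was known for product sets with a given number of subspaces.

**Instance Optimality of Clipping:** Amin et al. [8] study the tradeoff between bias and noise for scalar thresholds. Benchmarks that range over subsets of a given dataset appear in [9]. Huang, Liang and Yi [10] prove that a mechanism built on $l_2$ clipping is instance-optimal for a different neighborhood, with a ratio that grows at least as $d$ in squared error. AdaCliP [3] and GeoClip [4] fit an ellipsoid using moments of the data. They optimize upper bounds and do not compare against all private mechanisms.

**Lower-Bound Tools:** Lemma 4.1 is assembled from familiar ingredients. Nikolov and Tang [7], building on [6], use the Hammersley–Chapman–Robbins inequality to obtain an ellipsoid from the covariance of a mechanism. Integration by parts against a prior underlies fingerprinting and score attacks [11, 12]. The quantity $\beta$ is a semidefinite relaxation of the $\infty\to2$ norm, as in the little Grothendieck inequality. The averaging over signs in Lemma A.2 follows [1]. Our contribution is the subspace construction, its analysis, and the matching examples.

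## 7 Conclusion and Limitations

For one private sum over a public pool, in the privacy range that we study, no mechanism improves on the best hybrid clipping by more than $O(\log d)$ in mean squared error. On some pools this factor is attained. With $m$ subspaces, the corresponding factor is $\Theta(G(d,m))$.

**Limitations:** The subspaces are tuned with full knowledge of the pool. We do not show how to learn them from a small public sample or from private data, and unknown geometry is known to carry a cost of its own [13]. Our constants are large, so the results describe orders of growth and do not predict accuracy at practical dimensions. We do not analyze adaptive optimization over many steps, or the range $(\alpha-1)\epsilon>1$.

## A Two Auxiliary Lemmas

**Lemma A.1.** Let $P$ and $Q$ be the output laws of an $(\alpha,\epsilon)$-RDP mechanism on adjacent datasets. If their means differ by $s$ and $Q$ has covariance $C$, then $ss^T\preceq(4/\sigma^2)C$.

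*Proof.* The two laws are mutually absolutely continuous. The function $\psi(t)=t^\alpha-1-\alpha(t-1)$ is nonnegative for $t\ge0$. Since $\alpha\ge2$, it is at least $\frac{\alpha(\alpha-1)}2(t-1)^2$ for $t\ge1$. Privacy and $(\alpha-1)\epsilon\le1$ give
$$\mathbb E_Q\,\psi(dP/dQ)\le e^{(\alpha-1)\epsilon}-1\le2(\alpha-1)\epsilon .$$
Therefore
$$\int_{dP\ge dQ}\frac{(dP-dQ)^2}{dQ}\le\frac{4\epsilon}{\alpha}=\frac2{\sigma^2}.$$
On $\{dP<dQ\}$, the integrand is at most $(dP-dQ)^2/dP$, so the same bound follows by exchanging $P$ and $Q$. Thus $\chi^2(P\|Q)\le4/\sigma^2$. By Cauchy–Schwarz, $\langle v,s\rangle^2\le\chi^2(P\|Q)\,v^TCv$ for every $v$. ∎

**Lemma A.2.** Suppose the pool contains at least $\sigma d/q$ copies of each of $x_1,\dots,x_n$. Fix subspaces $V_1,\dots,V_m$. Suppose every product set on them that has positive thresholds and contains all the $x_i$ has cost at least $B>0$. Then every generalized hybrid mechanism on these subspaces has risk at least $\sigma^2B^2/16$.

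*Proof.* Suppose first that $\|x_i-\phi(x_i)\|>B/(2d)$ for some $i$. Take $p=q$ on the copies of $x_i$ and $p=0$ elsewhere. The expected error vector then has norm at least $\sigma B/2$, which suffices.

Otherwise, increasing every threshold by $B/(2d)$ gives a product set that contains all the $x_i$. Since $\sum_j\sqrt{d_j}\le d$, we get $\mathrm{cost}(\mathsf S)\ge B/2$.

Take $p=0$. We may assume that the output on the empty dataset has a finite covariance $C$, and the risk is at least $\operatorname{Tr}C$. Compare the empty dataset with each dataset $\{s\}$, for $s\in\mathsf Q$. Unbiasedness and Lemma A.1 give $s^TK^{-1}s\le1$ for every $K\succ4C/\sigma^2$.

Put $D=\sum_{j:d_j>0}(c_j/\sqrt{d_j})\Pi_{V_j}$. Averaging over the signs of $s$ gives $\operatorname{Tr}(K^{-1}D^2)\le1$. By Cauchy–Schwarz,
$$\mathrm{cost}(\mathsf S)^2=(\operatorname{Tr}D)^2\le\operatorname{Tr}K\cdot\operatorname{Tr}(K^{-1}D^2)\le\operatorname{Tr}K .$$
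Letting $K$ tend to $4C/\sigma^2$ yields $\operatorname{Tr}C\ge\sigma^2B^2/16$. ∎

## B Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $u=(1,\dots,1)/\sqrt d$, and take $n_0=\lceil\sigma d/q\rceil$ copies of each of $\pm u$. Choose a diagonal matrix $D\succeq2n_0uu^T$ with distinct diagonal entries.

Split each term of the spectral decomposition of $D-2n_0uu^T$ into a large even number of equal parts. This writes the matrix as $\sum aa^T$, where the vectors $a$ come in opposite pairs and satisfy $\|a\|\le d^{-1/2}$. Add these vectors to the pool.

The pool has mean zero and lies in $\mathcal E(uu^T+I/d)$, so $\mathrm{OPT}(A)\le2\sigma^2$. Also $\sum_ia_ia_i^T=D$, so the permitted subspaces are coordinate subspaces. A product set on them that contains $u$ has $c_j\ge\sqrt{d_j/d}$, and hence cost at least $\sqrt d$. Apply Lemma A.2 with $B=\sqrt d$. ∎

*Proof of Proposition 3.2.* Take $n_0=\lceil\sigma/(q\sqrt d)\rceil$ copies of each of the vectors $\pm\mathbf e_1\pm\mathbf e_i$, for $2\le i\le d$. Since $\sigma\ge\sqrt d$, we have $\sigma/\sqrt d\le qn_0\le2\sigma/\sqrt d$.

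Use threshold $1$ on the span of $\mathbf e_1$ and threshold $0$ on its complement. Each discarded coordinate of the sum has mean at most $2qn_0$ in absolute value, and variance at most $4qn_0$. The risk is therefore at most $\sigma^2+d(4q^2n_0^2+4qn_0)\le25\sigma^2$.

Now fix a rescaling mechanism. Choose signs $\xi_i$ with $|\xi_i-z_i|\ge1$ for all $i$. For $i\ge2$, put $x_i=\xi_1\mathbf e_1+\xi_i\mathbf e_i$, and let $T=\sum_{i\ge2}t(x_i)$. The ellipsoid constraint gives $K_{ii}\ge t(x_i)^2$, so $\operatorname{Tr}K\ge T^2/d$.

Take $p=q$ on the copies of the $x_i$ and $p=0$ elsewhere. The bias in the first coordinate is at least $qn_0(d-1-T)$ in absolute value. The risk is at least
$$\frac{\sigma^2}d\big((d-1-T)^2+T^2\big)\ge\frac{\sigma^2(d-1)^2}{2d}.\qquad∎$$

## C Proof of Lemma 4.1

Assume that $\Delta^2=\mathrm{Risk}(\mathcal M)$ is finite. Then every $\mathcal M(b)$ has a finite second moment. Let $f(b)$ be its mean and $C(b)$ its covariance, and put $g(b)=\sum_ib_ia_i-f(b)$. Extend these functions multilinearly, so that $f(p)=\mathbb E_{b\sim p}f(b)$, and likewise for $g$ and $C$. For $p\in[0,q]^N$,
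$$\mathbb E_{b\sim p}\|g(b)\|^2+\operatorname{Tr}C(p)\le\Delta^2 .$$
In particular, $\|g(p)\|\le\Delta$.

**Step 1: Derivative bounds.** Let $p\in[q/4,3q/4]^N$. The derivative $\partial_if(p)$ is the average change in $f$ when $b_i$ goes from $0$ to $1$. By Jensen's inequality, Lemma A.1 and $1-p_i\ge1/4$,
$$\partial_if(p)\,\partial_if(p)^T\preceq\frac4{\sigma^2}\,\mathbb E[C(b)\mid b_i=0]\preceq\frac{16}{\sigma^2}\,C(p).\tag{4}$$

The functions $(b_i-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal. The coefficient of $g$ on the $i$-th one is $\sqrt{p_i(1-p_i)}\,\partial_ig(p)$. Bessel's inequality and $p_i(1-p_i)\ge q/16$ give
$$q\sum_i\|\partial_ig(p)\|^2\le16\Delta^2.\tag{5}$$

**Step 2: A decomposition for each test.** Let $\mathcal R$ be the set of lists $R$ such that $q\sum_i\|r_i\|^2\le32\Delta^2$ and such that $(K,R)$ is a decomposition for some $K$ with $\sigma^2\operatorname{Tr}K\le32\Delta^2$. This set is convex and compact.

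Fix $W\succeq0$ with $\operatorname{Tr}W\le1$, and vectors $u_1,\dots,u_N$ in the unit ball. For $\gamma\sim\mathcal N(0,I_d)$, define
$$p_i(\gamma)=\frac q2+\frac q4\,e^{(\|u_i\|^2-1)/2}\sin\langle u_i,\gamma\rangle,\qquad\omega_i=e^{\|u_i\|^2/2}\cos\langle u_i,\gamma\rangle .$$
Then $p_i(\gamma)\in[q/4,3q/4]$, and
$$\mathbb E\,\omega_i=1,\qquad\mathbb E\,\omega_i^2=\cosh(\|u_i\|^2)\le2,\qquad\nabla p_i=\frac q{4\sqrt e}\,\omega_iu_i .$$

Set $r_i=\mathbb E[\omega_i\,\partial_ig(p(\gamma))]$. Since $\partial_ig=a_i-\partial_if$, we have $a_i-r_i=\mathbb E[\omega_i\,\partial_if(p(\gamma))]$. By Cauchy–Schwarz and (4), every $a_i-r_i$ lies in $\mathcal E(K)$ for $K=(32/\sigma^2)\,\mathbb E\,C(p(\gamma))$. By Cauchy–Schwarz and (5), $q\sum_i\|r_i\|^2\le32\Delta^2$. Hence $R\in\mathcal R$.

The map $\gamma\mapsto g(p(\gamma))$ is smooth and bounded, with bounded derivatives. Gaussian integration by parts gives
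$$\frac q{4\sqrt e}\sum_i\langle u_i,W^{1/2}r_i\rangle=\mathbb E\big\langle W^{1/2}\gamma,\ g(p(\gamma))\big\rangle\le\Delta.\tag{6}$$

**Step 3: One decomposition for all tests.** We use the minimax theorem [14]: for a continuous convex-concave function on a product of nonempty compact convex sets, the minimum and maximum commute.

For fixed $W$, the left side of (6) is bilinear in $R$ and $(u_i)$. Therefore
$$\min_{R\in\mathcal R}\sum_i\|r_i\|_W\le4\sqrt e\,\Delta/q .$$
The function $\sum_i\|r_i\|_W$ is convex in $R$ and concave in $W$. A second application gives $R\in\mathcal R$ with $q\beta(R)\le4\sqrt e\,\Delta$. The corresponding decomposition has value at most $(32+16e+32)\Delta^2\le108\Delta^2$. ∎

## D Proof of Theorem 4.2

Write $\beta=\beta(R)$.

**Step 1: The construction is valid.** A change of variables gives
$$\int_0^w\tau_{j-1}\kappa_{k_j}\,dz=\int_{\lambda^{j-1}e^{-w}}^{\lambda^{j-1}}\kappa_{\lceil\tau\rceil}\,d\tau .$$
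Since $e^w\le\lambda$, the intervals on the right have disjoint interiors. The sum over $j$ is thus at most $\int_0^\infty\kappa_{\lceil\tau\rceil}d\tau=\operatorname{Tr}K$, so some $z$ satisfies (2).

Since $z\le m$, we have $\tau_m\ge d$. By construction, $\dim U_{j-1}\le2(k_j-1)\le2\tau_{j-1}$. Hence, for every $j$,
$$\dim V_j\le\dim T_j\le\dim U_j\le2\tau_j.\tag{7}$$
Also $k_1=1$, so $U_0=\{0\}$ and the $V_j$ form an orthogonal decomposition of $\mathbb R^d$.

For a unit vector $v\in T_j$, we have $\langle v,\phi_i\rangle^2\le v^TKv\le\kappa_{k_j}$. Together with the definition of $I_j$, this gives
$$\|\Pi_{T_j}\phi_i\|\le\sqrt{\kappa_{k_j}}\ \text{ for all }i,\qquad\|\Pi_{T_j}r_i\|\ge\sqrt{\kappa_{k_j}}\ \text{ for }i\in I_j.\tag{8}$$

**Step 2: Noise.** By (7), Cauchy–Schwarz and (2),
$$\mathrm{cost}(\mathsf S)^2\le\Big(\sum_j\sqrt{8\lambda\tau_{j-1}\kappa_{k_j}}\Big)^2\le8\lambda\,\frac mw\operatorname{Tr}K\le128\,d^{1/m}\Big(1+\frac{m^2}{\ln d}\Big)\operatorname{Tr}K.\tag{9}$$
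The last inequality uses $\ln\lambda\ge(\ln d)/m$.

**Step 3: Counting clipped records.** Put $s_j=\sqrt{\kappa_{k_j}/(2\tau_j)}$ and $y_j=|I_j|\,s_j$. We claim that
$$\|y\|\le4\beta.\tag{10}$$

Define $\theta_j=\sum_{l=j}^m2^{j-l}y_l$. Then $\theta_j\ge y_j$ and $\theta_{j+1}\le2\theta_j$, and the triangle inequality gives $\|\theta\|\le2\|y\|$. Since $\lambda\ge16$ and $\kappa_{k_j}$ is nonincreasing in $j$, we have $s_{j+1}\le s_j/4$. Hence $\theta_{j+1}s_{j+1}\le\theta_js_j/2$.

Take
$$W=\sum_j\frac{\theta_j^2}{2\tau_j}\,\Pi_{T_j}.$$
By (7), $\operatorname{Tr}W\le\|\theta\|^2$. By (8) and the geometric decay of $\theta_js_j$, every $i$ satisfies
$$\|r_i\|_W\ge\max_{j:\,i\in I_j}\theta_js_j\ge\frac12\sum_{j:\,i\in I_j}\theta_js_j ,$$
where an empty maximum is zero. Summing over $i$ gives
$$2\|y\|\beta\ge\|\theta\|\beta\ge\sum_i\|r_i\|_W\ge\frac12\sum_j\theta_jy_j\ge\frac12\|y\|^2 ,$$
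which proves (10).

**Step 4: Bias.** Let $\eta_i=a_i-\mathcal{CP}(a_i)$. Then $\Pi_{V_j}\eta_i=t_{ij}\Pi_{V_j}a_i$ for some $t_{ij}\in[0,1]$. Since $V_j\subseteq T_j$, we may take $t_{ij}=0$ unless $i\in I_j$.

Let $v\in V_j$ be a unit vector. The choice of $V_j$ and (8) give
$$v^T\Sigma_jv\le\operatorname{Tr}\Sigma_j/k_j\le|I_j|\,\kappa_{k_j}/\tau_{j-1}.$$
For every $p\in[0,q]^N$, it follows that
$$\Big|\Big\langle v,\sum_ip_i\eta_i\Big\rangle\Big|\le q\sum_{i\in I_j}\big(|\langle v,r_i\rangle|+|\langle v,\phi_i\rangle|\big)\le q\Big(\beta+\sqrt{|I_j|\,v^T\Sigma_jv}\Big)\le q\big(\beta+\sqrt{2\lambda}\,y_j\big).$$
Maximize over $v$, square, and sum over the orthogonal subspaces. By (10),
$$\Big\|\sum_ip_i\eta_i\Big\|^2\le q^2\big(2m\beta^2+4\lambda\|y\|^2\big)\le\big(2m+1024\,d^{1/m}\big)q^2\beta^2.\tag{11}$$

**Step 5: Total risk.** By (8), every $\phi_i$ lies in $\mathsf S$. Since $\mathcal{CP}(a_i)$ is the point of $\mathsf S$ nearest to $a_i$, we have $\|\eta_i\|\le\|r_i\|$. The mean squared error at $p$ equals
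$$\sigma^2\mathrm{cost}(\mathsf S)^2+\Big\|\sum_ip_i\eta_i\Big\|^2+\sum_ip_i(1-p_i)\|\eta_i\|^2 .$$
The first two terms are bounded using (9) and (11), and the third is at most $q\sum_i\|r_i\|^2$. Finally, $d^{1/m}\ge(\ln d)/m$ implies $m\le d^{1/m}m^2/\ln d$. This proves the first claim.

For the second claim, apply Lemma 4.1 to each mechanism and take the infimum. If $m\le\ln d$, we are done. Otherwise, run the algorithm with $m_0=\lceil\ln d\rceil\le m$ subspaces, and note that
$$d^{1/m_0}\big(1+m_0^2/\ln d\big)\le e(1+4\ln d)\le4G(d,m).\qquad∎$$

## E Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Discard the subspaces of dimension zero. Put $w_j=c_j\sqrt{d_j}$ and $\rho_j=\sqrt{d_j}/c_j$, so that $d_j=w_j\rho_j$ and $c_j^2=w_j/\rho_j$.

Round each $\rho_j$ down to an integer power of two, and let $t_1<\dots<t_n$ be the distinct results. Then $n\le m$. Define
$$s_l=\sum_{j:\,\rho_j<2t_l}d_j,\qquad L_l=\sum_{j:\,\rho_j\ge t_l}c_j^2,\qquad k_l=2s_l+1,$$
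with $s_0=0$ and $k_0=1$. Note that $s_n=d$.

We first show that $\kappa_{k_{l-1}}\le2L_l$. This is trivial if $k_{l-1}>d$. Otherwise, let $\Pi$ project onto the sum of the subspaces with $\rho_j<t_l$. Its trace is $s_{l-1}$, so some $i\le k_{l-1}$ has $\|\Pi\mathbf e_i\|^2\le1/2$. Since $\sqrt{\kappa_i}\,\mathbf e_i\in\mathsf S$,
$$L_l\ge\kappa_i\|(I-\Pi)\mathbf e_i\|^2\ge\kappa_{k_{l-1}}/2 .$$

For $l\ge1$ we also have $k_l\le3s_l$. Thus
$$\sqrt{k_l\kappa_{k_{l-1}}}\le\sqrt{6s_lL_l}\le\frac{\sqrt6}2\Big(\frac{s_l}{t_l}+t_lL_l\Big).$$
Because the $t_l$ are distinct powers of two,
$$\sum_l\frac{s_l}{t_l}=\sum_jw_j\sum_{l:\,t_l>\rho_j/2}\frac{\rho_j}{t_l}\le4\sum_jw_j,\qquad\sum_lt_lL_l=\sum_jw_j\sum_{l:\,t_l\le\rho_j}\frac{t_l}{\rho_j}\le2\sum_jw_j .$$
The total is at most $3\sqrt6\,\mathrm{cost}(\mathsf S)\le8\,\mathrm{cost}(\mathsf S)$. ∎

*Proof of Theorem 5.2.* The sequence (3) is positive and nonincreasing.

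**Step 1: The competitor.** The pool lies in the ellipsoid of $\mathrm{diag}(\kappa)$, so $\mathrm{OPT}(A)\le\sigma^2\sum_i\kappa_i$. Since $\kappa_i\le1/i$, this sum is at most $1+\ln d\le2\ln d$. That proves the bound on $\mathrm{OPT}(A)$ when $\mu=\ln d$.

Now suppose $\mu=m$. For each of the $m+1$ intervals that make up $F$, the indices with $\ln i$ in that interval have $\kappa_i=1/i$, and they contribute at most $m+1$. There are at most $m$ gaps between the intervals. In a gap ending at $jh$, fewer than $e^{jh}$ indices each contribute $e^{-jh}$. Hence we also have
$$\sum_i\kappa_i\le(m+1)^2+m\le5m^2 .$$

**Step 2: The cost of a product set.** Let $\mathsf S$ have at most $m$ subspaces and positive thresholds, and suppose it contains the pool. Take $k_0,\dots,k_n$ from Lemma 5.1, and let $n'\le m$ be the first index with $k_{n'}>d$. Put $x_l=\ln\min\{k_l,d\}$, and for $1\le l\le n'$ define
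$$\delta_l=x_l-y(x_{l-1}),\qquad E_l=\sum_{j=1}^l(\delta_j-h)_+ ,$$
with $E_0=0$. By (3), $\sqrt{k_l\kappa_{k_{l-1}}}\ge e^{\delta_l/2}$.

We claim that $E_{n'}\ge\mu$. Suppose not. We show by induction that $y(x_l)\le lh+E_l$ for $0\le l\le n'$. This holds for $l=0$, because $y(0)=0$. If it holds for $l-1$, then
$$x_l=y(x_{l-1})+\delta_l\le lh+E_l .$$
The point $lh+E_l$ belongs to $F$, since $l\le m$ and $0\le E_l<\mu$. Therefore $y(x_l)\le lh+E_l$. At $l=n'$ we obtain
$$\ln d=x_{n'}\le n'h+E_{n'}<mh+\mu=\ln d,$$
a contradiction.

Since $e^{t/2}\ge t_+$ for all real $t$, we conclude that
$$8\,\mathrm{cost}(\mathsf S)\ge\sum_{l=1}^{n'}e^{\delta_l/2}\ge e^{h/2}E_{n'}\ge\mu\,e^{h/2}.$$

**Step 3: Risk.** Step 2 holds for every choice of at most $m$ subspaces. Apply Lemma A.2 with $B=\mu e^{h/2}/8$. Since $e^h=d^{1/\mu}/e$, every generalized hybrid mechanism with at most $m$ subspaces has risk at least
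$$\frac{\sigma^2B^2}{16}=\frac{\sigma^2\mu^2d^{1/\mu}}{1024\,e}.\qquad∎$$
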